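# Stable Sorted Embeddings of Point Clouds from Quasi-Polylogarithmically Many Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the permutation-invariant embedding that projects a cloud of $n$ points in $\mathbb R^d$ onto $D$ directions and sorts each projection. The best known guarantee gives distortion $O(n^2)$ for the 2-Wasserstein distance from about $n^2d$ directions, although far fewer can suffice for injectivity. We show that far fewer also suffice for stability. For every fixed $d$ and $\varepsilon>0$, we give an explicit set of $\exp(O((\log\log n)^3))$ directions with distortion at most $n^{1+\varepsilon}$ for the 1-Wasserstein distance and $n^{3/2+\varepsilon}$ for the 2-Wasserstein distance. The bounds hold for all clouds simultaneously, with no assumption on diameter or separation. The exponent $1$ cannot be lowered uniformly in $d$, however many directions are used. The directions are the vectors with few nonzero digits in a polylogarithmic base. The analysis rests on a derandomized projection theorem for sparse sets, which may be useful elsewhere.

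## 1 Introduction

Learning on point clouds, multisets and graph neighborhoods requires features that ignore the order of the input. Write a cloud as a matrix $X\in\mathbb R^{n\times d}$ with rows $x_1,\dots,x_n$. Two clouds are compared by the unnormalized Wasserstein distance
$$
W_p(X,Y)=\min_{\pi\in S_n}\Big(\sum_{i=1}^n|x_i-y_{\pi(i)}|^p\Big)^{1/p},\qquad 1\le p<\infty .
$$
Given a list $A$ of $D$ vectors, the *sorted embedding* of Balan, Haghani and Singh [1] is
$$
\beta_A(X)=\big(\operatorname{sort}(Xa)\big)_{a\in A}\in\mathbb R^{nD}.
$$
Up to normalization, $\|\beta_A(X)-\beta_A(Y)\|_p$ is the sliced Wasserstein distance [2] computed from $D$ slices. The *$\ell_p$-distortion* of $\beta_A$ is the least ratio $C_2/C_1$ for which
$$
C_1W_p(X,Y)\le\|\beta_A(X)-\beta_A(Y)\|_p\le C_2W_p(X,Y)\quad\text{for all }X,Y.
$$

Two kinds of guarantees are available. The first concerns injectivity. At least $\Omega(d\log n)$ directions are necessary, and $n(d-1)+1$ directions in general position suffice [3]. In the plane, $O(\log n\log\log n)$ generic directions suffice [4]. Injectivity implies finite distortion [1], but this implication gives no rate.

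The second kind is quantitative. Dym, Wellershoff, Tsoukanis, Levy and Balan [3] obtain $\ell_2$-distortion $O(n^2)$ with $D$ of order $n^2d$, and they show that no choice of directions beats $\Omega(\sqrt n)$. Their output can be compressed afterwards, but all the projections must first be sorted.

### 1.1 Stability with Few Projections

The two kinds of guarantees apply to very different values of $D$. Sorting $n^2$ projections takes cubic time, about the cost of computing the Wasserstein distance exactly. To our knowledge, no polynomial distortion bound has been published for $D=o(n)$, even in the plane.

The goal of this paper is an embedding that is computable in time $n^{1+o(1)}$ and has small polynomial distortion. There are two difficulties.

First, a pair of clouds has $2nd$ parameters, so a union bound over pairs is unavailable when $D\ll n$. Indeed, any one point can be hidden in all $D$ projections by adding $D$ other points.

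Second, the clouds may differ at many scales. A displacement at one scale can be cancelled in projection by many smaller displacements elsewhere.

### 1.2 Directions with Sparse Digits

A uniformly random direction keeps most of $n$ separated points about $1/n$ apart, but it takes order $\log n$ bits to specify at that precision. We write the direction in a base $B=\operatorname{polylog} n$ and set almost all of its digits to zero.

To see why this can work, take a small cluster and reveal the digits one at a time. For a point $x$ of the cluster, count the points whose projections still agree with that of $x$. Call a step *heavy* for $x$ if this count falls by a factor much smaller than $B$. The count never falls below one, so many steps are heavy. Whether a step is heavy is decided before its digit is drawn, so a few randomly placed digits will land on heavy steps. At such a step the heavy points occupy few of the $B$ available positions, and a distant point is likely to miss them all.

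To handle many scales, we choose one scale by an extremal rule. The rule limits how much mass can be present at finer scales. We then show that a test function separating the two clouds can be replaced by a function of a single projection.

***Main Result (informal):*** *In every fixed dimension, $\exp(O((\log\log n)^3))$ explicit directions give $\ell_1$-distortion $n^{1+\varepsilon}$ and $\ell_2$-distortion $n^{3/2+\varepsilon}$.*

In fixed dimension, this lowers the number of directions in [3] from quadratic to quasi-polylogarithmic, and it lowers the distortion as well.

### 1.3 Related Work

The closest work is [3]. An earlier $O(n^2)$ comparison in the plane is due to Carrière, Cuturi and Oudot [5]. The number of directions needed for exact identification is studied in [3, 4, 6]. For general measures, the sliced and ordinary Wasserstein distances satisfy Hölder comparisons, with sharp or nearly sharp forms in [7, 8]. Those comparisons use all directions. Our lower bound is included to calibrate the upper bound. It is a lattice example of the kind known from half-space discrepancy [9], a connection also discussed in [8].

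Several ingredients of the proof have classical counterparts. Bounding collisions of a set of dimension below one under a random projection goes back to Marstrand and Kaufman, and our covers are modeled on Hausdorff content; see [10]. Fiedler and Stull [11] construct small sets of directions that preserve Hausdorff dimension. The counting of heavy steps is the counting behind heavy-path decompositions [12]. That few collisions imply $\ell_1$ stability is familiar from sparse recovery with expanders [13].

### 1.4 Paper Organization and Notations

Section 2 gives the construction and its guarantees. Section 3 states the tools and outlines the argument. Section 4 proves the main theorem, and Section 5 proves its corollaries. Section 6 concludes. Supporting proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm and
$$
\sigma_\theta(X,Y)=\|\operatorname{sort}(X\theta)-\operatorname{sort}(Y\theta)\|_1 .
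$$
The constants in $O(\cdot)$ and $\lesssim$ depend only on $d$ and $\varepsilon$, and $n$ is large in terms of these. Dyadic cubes are half-open. A cube $Q$ has side $\ell(Q)$ and center $z_Q$, and $3Q$ is the closed concentric cube of side $3\ell(Q)$. For a power of two $r$, an *$r$-cell* is a dyadic cube of side $r$.

## 2 Construction and Performance Guarantees

### 2.1 The Set of Directions

Fix $d\ge2$ and $\varepsilon\in(0,1)$. Define the constants
$$
\gamma=\frac\varepsilon4,\qquad \kappa=\frac\gamma{24},\qquad \alpha=1-3\kappa=1-\frac\gamma8,\qquad T=\Big\lceil\frac{2(d+2)}\kappa\Big\rceil,\qquad m_0=\Big\lceil\frac T\kappa\Big\rceil .
$$
Let $K$ be the least power of two with $K\ge(\log n)^{4/\gamma}$, and put
$$
B=K^{\lceil(d+4)/\kappa\rceil},\qquad \Gamma=B^{m_0+1},\qquad H=B^2\Gamma,\qquad J=\Big\lceil\frac{2\log H}\kappa\Big\rceil,\qquad L=\lceil\log n\rceil .
$$
Thus $K,B,\Gamma,H$ are polylogarithmic powers of two, and $J=O(\log\log n)$. For large $n$ we have $m_0\le J\le L$ and $B^J\ge H$.

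**The directions.** Let $\Theta=\Theta(n,d,\varepsilon)$ consist of all vectors
$$
\sum_{i=1}^LB^{-i}g_i,\qquad g_i\in\{0,\dots,B-1\}^d,
$$
in which at most $M=\lceil20J(1+\log L)\rceil$ of the $g_i$ are nonzero. Then
$$
|\Theta|\le(1+LB^d)^M=\exp\big(O((\log\log n)^3)\big). \tag{1}
$$

**The random direction.** For the analysis, let the $g_i$ be uniform on $\{0,\dots,B-1\}^d$, and let $\xi_i\sim\operatorname{Bernoulli}(q_i)$ with $q_i=\min(1,J/i)$. All these variables are independent. Set
$$
\theta=\sum_{i=1}^L\xi_iB^{-i}g_i\in[0,1)^d. \tag{2}
$$
Since $\sum_iq_i\le J(1+\log L)$, Markov's inequality gives $\mathbb P(\theta\in\Theta)\ge0.95$.

### 2.2 Performance Guarantees

The main theorem shows that, for every pair of clouds, a typical direction detects their distance.

**Theorem 1 (Stability of one projection).** *There is $n_0=n_0(d,\varepsilon)$ such that, for all $n\ge n_0$ and all $X,Y\in\mathbb R^{n\times d}$, the direction (2) satisfies*
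$$
\mathbb P\Big(\theta\in\Theta\ \text{ and }\ \sigma_\theta(X,Y)\ge n^{-1-\varepsilon}W_1(X,Y)\Big)\ge0.9 .
$$

The set $\Theta$ does not depend on the clouds, so the theorem yields a deterministic embedding.

**Corollary 1 (Fixed dimension).** *Let $A=\Theta(n,d,\varepsilon/2)$. For all large $n$ and every $p\ge1$, the $\ell_p$-distortion of $\beta_A$ is at most $n^{2-1/p+\varepsilon}$.*

By (1), this embedding has dimension $n^{1+o(1)}$ and takes $n^{1+o(1)}$ arithmetic operations and comparisons. A standard dimension reduction also improves both bounds of [3] when $d$ is unrestricted.

**Corollary 2 (Arbitrary dimension).** *For $n\ge n_0(\varepsilon)$ and every $d$, there is a list of $nd\exp(O_\varepsilon((\log\log n)^3))$ vectors whose sorted embedding has $\ell_p$-distortion at most $n^{2-1/p+\varepsilon}$ for all $p\in[1,2]$.*

For $p=1$, no exponent below $1$ holds in all dimensions.

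**Proposition 1 (Lower bound).** *For $d\ge2$ and every finite list $A$, the $\ell_1$-distortion of $\beta_A$ is at least $c_d\,n^{1-1/d}/(\log n)^{d+1}$, where $c_d>0$ depends only on $d$.*

*Proof.* See Appendix C. ∎

## 3 Preliminaries and Proof Roadmap

The proof of Theorem 1 has three steps. We choose a scale $r$ by maximizing a covering functional. We build a test function $f$ at that scale which separates the clouds and vanishes where they are dense at a finer scale. Finally, we replace $f$ by a constant on each thin slab orthogonal to $\theta$. The error in the last step comes from points that share a slab.

Section 3.1 bounds such collisions, and Section 3.2 defines the covering functional.

### 3.1 Properties of the Random Direction

At polylogarithmic precision, $\theta$ behaves like a uniform vector.

**Lemma 1.** *For $v\ne0$ and $u\ge1/H$, we have $\mathbb P(|\theta\cdot v|\le u|v|)\lesssim u$.*

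*Proof.* See Appendix A.1. ∎

At finer precision, a distant point avoids an entire cluster once a few points of the cluster are removed. The removed points do not depend on the distant point.

**Lemma 2.** *Let $\rho>0$, and let $m$ be an integer with $m_0\le m\le L$. Let $S$ be a set of at most $B^{(1-2\kappa)m}$ points, all within distance $\rho/(\sqrt dB)$ of a point $z$. There is a subset $S^*\subseteq S$, determined by $(\xi_i,g_i)_{i\le L}$, such that:*

1. *$\mathbb P(x\notin S^*)\le2^T/H$ for every $x\in S$;*
2. *for every $y$ with $\rho/2\le|y-z|\le3\rho$,*
$$
\mathbb P\big(\exists x\in S^*:\ |\theta\cdot(x-y)|\le\rho B^{-m}\big)\le B^{-d-2}.
$$

*Proof.* See Appendix A.2. ∎

**Definition 1.** Let $s$ be a power of two. A set $P$ of at most $n^2$ points is *$s$-sparse* if each dyadic cube of side $u\ge s$ contains at most $2(u/s)^\alpha$ of its points.

The next result combines Lemma 2 over all distances. It places no bound on the diameter of $P$.

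**Proposition 2 (Distant collisions).** *For every $s$-sparse set $P$ there is a subset $P^*\subseteq P$, determined by $(\xi_i,g_i)_{i\le L}$, such that:*

1. *$\mathbb P(x\notin P^*)\le1/(B\Gamma)$ for every $x\in P$;*
2. *for every $y\in\mathbb R^d$,*
$$
\mathbb P\big(\exists x\in P^*:\ |x-y|\ge\Gamma s,\ |\theta\cdot(x-y)|\le10ds\big)\le1/B .
$$

*Proof.* See Appendix A.3. ∎

### 3.2 Local Masses and Covers

Fix $X,Y$ and write $\mu(f)=\sum_if(x_i)-\sum_if(y_i)$. The *local mass* of an $r$-cell $c$ is
$$
w(c)=\sup\{\mu(f):\ f=0\text{ outside }3c,\ |f|\le1,\ \operatorname{Lip}f\le1/r\}.
$$

**Lemma 3.** *For each $r$, only $O(n)$ of the $r$-cells have $w(c)>0$, and $\sum_cw(c)\lesssim n$. Moreover, every Lipschitz function $h$ satisfies*
$$
|\mu(h)|\lesssim\sum_cw(c)\Big(\sup_{3c}|h|+r\operatorname{Lip}(h|_{3c})\Big). \tag{3}
$$

*Proof.* See Appendix B. ∎

For $\lambda>0$, define
$$
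\Psi(r,\lambda)=\min_{\mathcal Q}\Big\{\sum_{Q\in\mathcal Q}\Big(\frac{\ell(Q)}r\Big)^\alpha+\frac1\lambda\sum_{c\text{ uncovered}}w(c)\Big\}. \tag{4}
$$
Here $\mathcal Q$ ranges over finite families of dyadic cubes of side at least $r$. An $r$-cell is *uncovered* if it lies in no member of $\mathcal Q$.

**Lemma 4.** *The minimum in (4) is attained. We have $\Psi(r,\lambda)\lesssim n$ and $\lambda\Psi(r,\lambda)\lesssim n$. Every minimizer $\mathcal Q$ has the following properties.*

1. *$\sum_{Q\in\mathcal Q,\,Q\subseteq R}\ell(Q)^\alpha\le\ell(R)^\alpha$ for every dyadic cube $R$.*
2. *Each uncovered cell has $w(c)\le\lambda$. The uncovered cells have total local mass at most $\lambda\Psi(r,\lambda)$.*
3. *All sides lie in $[r,n^2r]$. For each $s$, the centers of the cubes of side $s$ form an $s$-sparse set.*

*Proof.* See Appendix B. ∎

## 4 Proof of Theorem 1

If $W_1(X,Y)=0$, the inequality is trivial. Otherwise, rescale so that $W_1(X,Y)=1$.

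### 4.1 Choosing the Scale

Every matching has cost at least $1$ in the metric $\min(|x-y|,1)$. Kantorovich–Rubinstein duality for this metric gives a 1-Lipschitz function $h:\mathbb R^d\to[0,1]$ with $\mu(h)\ge1$. By (3), the total local mass $\bar\lambda$ of the $1$-cells satisfies $\bar\lambda\gtrsim1$. Also $\Psi(1,\bar\lambda)\ge1$, since the empty family costs $1$ and every cube costs at least $1$.

For powers of two $r\le1$ and for $\lambda>0$, put
$$
\Phi(r,\lambda)=r^{1-\gamma}\lambda\,\Psi(r,\lambda)^2 .
$$
We have shown that $\sup\Phi\gtrsim1$, and Lemma 4 gives $\Phi(r,\lambda)\lesssim r^{1-\gamma}n^2$. Fix $(r,\lambda)$ with $\Phi(r,\lambda)\ge\frac12\sup\Phi$, and write $\Psi=\Psi(r,\lambda)$. Then $r\gtrsim n^{-3}$, so
$$
r\lambda\Psi=\frac{r^\gamma\Phi(r,\lambda)}\Psi\gtrsim n^{-1-3\gamma}. \tag{5}
$$
Set $\delta=r/K$. We will prove that
$$
\sigma_\theta(X,Y)\gtrsim\delta\lambda\Psi\quad\text{with probability }1-o(1). \tag{6}
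$$
The theorem then follows from (5), because $\varepsilon=4\gamma$, $K=n^{o(1)}$ and $\mathbb P(\theta\in\Theta)\ge0.95$.

Let $j_*=2\log_2K$. For $0\le j\le j_*$, put $\lambda_j=2^j\lambda/K$ and $\Psi_j=\Psi(\delta,\lambda_j)$, and fix a minimizer $\mathcal Q_j$ for $\Psi_j$. The inequality $\Phi(\delta,\lambda_j)\le2\Phi(r,\lambda)$ gives
$$
\Psi_j\le2\cdot2^{-j/2}K^{1-\gamma/2}\Psi,\qquad \lambda_j\Psi_j\le2\cdot2^{j/2}K^{-\gamma/2}\lambda\Psi . \tag{7}
$$

The *level* of a $\delta$-cell is the largest $j$ for which it lies in a cube of $\mathcal Q_j$. The level is $-1$ if there is no such $j$. By Lemma 4,
$$
\sum_{c:\ \operatorname{level}(c)<j}w(c)\le\lambda_j\Psi_j\qquad(0\le j\le j_*). \tag{8}
$$

### 4.2 A Test Function that Avoids Dense Regions

Put $\tau_j=2^{-j/2}K^{-\gamma/8}$. Call a dyadic cube $R$ with $\ell(R)\ge r$ *$j$-dense* if
$$
\sum_{Q\in\mathcal Q_j,\ Q\subseteq R}\ell(Q)^\alpha>\tau_j\ell(R)^\alpha .
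$$
Each $j$-dense cube lies in a maximal one, and the maximal ones are disjoint. By (7) and $1-\alpha=\gamma/8$, they satisfy
$$
\sum_R(\ell(R)/r)^\alpha\le K^{-\alpha}\Psi_j/\tau_j\le2K^{-\gamma/4}\Psi .
$$

For every $j$ and every maximal $j$-dense $R$, take the $11^d$ dyadic cubes of side $\ell(R)$ that tile the concentric cube of side $11\ell(R)$. Call the resulting family $\mathcal R$. Its cube cost in (4) is $O(K^{-\gamma/4}\log K)\Psi\le\Psi/2$. Hence the $r$-cells not covered by $\mathcal R$ have total local mass at least $\lambda\Psi/2$.

For each of these cells with $w(c)>0$, choose a function from the definition of $w(c)$ that attains at least $w(c)/2$. Let $f$ be the sum of these functions. Their supports have bounded overlap, so
$$
\mu(f)\ge\lambda\Psi/4,\qquad |f|\lesssim1,\qquad \operatorname{Lip}f\lesssim1/r . \tag{9}
$$

Let $G$ be the set of points within $\ell_\infty$-distance $3r$ of the center of an $r$-cell not covered by $\mathcal R$. If a $\delta$-cell $c$ has $z_c\notin G$, then $f$ vanishes on $3c$. Furthermore,
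$$
\operatorname{dist}(x,R)>\ell(R)\quad\text{for every }x\in G\text{ and every dense cube }R. \tag{10}
$$
Otherwise, the center of an uncovered cell would be within $\ell_\infty$-distance $4\ell(R)$ of $R$. That cell would then be covered by the enlargement of a maximal dense cube containing $R$.

Two consequences of (10) will be used.

- A cube of $\mathcal Q_j$ with side at least $r$ misses $G$. It is itself $j$-dense, because $\tau_j<1$.
- Every cube of $\mathcal Q_{j_*}$ misses $G$. If its side is below $r$, then its ancestor of side $r$ is dense, because $\tau_{j_*}<K^{-\alpha}$.

Say that $Q\in\mathcal Q_j$ is *relevant* to a point $x$ if $x\in G$ or $Q$ meets $G$. We claim that, for all $x$ and $j$,
$$
\sum_{Q\in\mathcal Q_j\text{ relevant to }x}\frac{\ell(Q)}{r+\ell(Q)+|x-z_Q|}\lesssim\tau_j\log n . \tag{11}
$$

To prove this, group the terms by the power of two $u$ for which the denominator lies in $(u/2,u]$. If a group is nonempty, some $x_0\in G$ has $|x-x_0|\lesssim u$. For a sufficiently large power of two $u'=O(u)$, the cubes of the group lie in $O(1)$ dyadic cubes of side $u'$ that are within distance $u'$ of $x_0$. None of these is dense, by (10). The group therefore contributes at most
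$$
2\sum_Q\ell(Q)/u\le2\sum_Q(\ell(Q)/u)^\alpha\lesssim\tau_j .
$$
There are $O(\log n)$ groups with $u\le n^3r$. Since $\sum_{Q\in\mathcal Q_j}\ell(Q)\le\delta\Psi_j^{1/\alpha}\lesssim rn^2$, the other groups contribute $O(1/n)\lesssim\tau_j$ in total. This proves (11).

### 4.3 Passing to One Projection

Nothing so far depends on $\theta$. For each $j$ and each side $s$, apply Proposition 2 to the centers of the cubes of $\mathcal Q_j$ of side $s$. Lemma 4 permits this. Call a cube of $\mathcal Q_j$ *removed* if its center is not in the resulting set $P^*$.

Let $\varphi_k(t)=(1-|t/\delta-k|)_+$ for $k\in\mathbb Z$, so that $\sum_k\varphi_k=1$. The *slab* $\mathcal S_k$ consists of the $\delta$-cells $c$ with $w(c)>0$ for which $\varphi_k(\theta\cdot x)\ne0$ at some $x\in3c$. Each cell belongs to $O(1)$ slabs.

We assign a number $b_k$ to each slab. If $\mathcal S_k$ has no cell of nonnegative level, put $b_k=0$. Otherwise, choose a cell $c_k\in\mathcal S_k$ of maximal level $j$ and a cube $Q_k\in\mathcal Q_j$ containing it. Put
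$$
b_k=\begin{cases}0&\text{if }Q_k\text{ is removed},\\ f(z_{c_k})&\text{otherwise.}\end{cases}
$$
Since $\|\theta\|_1\le d$, every $c\in\mathcal S_k$ then satisfies
$$
|\theta\cdot(z_c-z_{Q_k})|\le(2+3d)\delta+\tfrac d2\ell(Q_k)\le5d\,\ell(Q_k). \tag{12}
$$

Now write
$$
f(x)=\sum_kb_k\varphi_k(\theta\cdot x)+\sum_k(f(x)-b_k)\varphi_k(\theta\cdot x).
$$
The first sum is an $O(1/\delta)$-Lipschitz function of $\theta\cdot x$. Pairing the sorted projections bounds its $\mu$-integral by $O(\sigma_\theta(X,Y)/\delta)$. We apply (3), at scale $\delta$, to each term of the second sum. Together with (9), this gives
$$
\lambda\Psi\lesssim\frac{\sigma_\theta(X,Y)}\delta+\frac1K\sum_{c:\ z_c\in G}w(c)+E,\qquad E=\sum_k\sum_{c\in\mathcal S_k}w(c)\,|f(z_c)-b_k| . \tag{13}
$$
Cells with $z_c\in G$ have level below $j_*$. By (7) and (8), the middle term is $O(K^{-\gamma/2}\lambda\Psi)$. By Markov's inequality, (6) will follow from
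$$
\mathbb E\,E=o(\lambda\Psi). \tag{14}
$$

### 4.4 Bounding the Error

Cells of level $-1$ contribute $O(\lambda_0\Psi_0)=O(K^{-\gamma/2}\lambda\Psi)$ to $E$.

Cells of level $j_*$ contribute nothing. If $c\in\mathcal S_k$ has this level, then so does $c_k$. Both centers lie outside $G$, so $f(z_c)=b_k=0$.

It remains to treat pairs $(k,c)$ with $c\in\mathcal S_k$ and $0\le\operatorname{level}(c)<j_*$. We split them into three cases.

**Case 1: $Q_k$ is not removed, and $|z_c-z_{Q_k}|<\Gamma\ell(Q_k)$.**

The term vanishes unless $z_c$ or $z_{c_k}$ lies in $G$. In that event $Q_k$ is relevant to $z_c$.

Fix a cell $c$ of level $i$, an index $j\ge i$, and a relevant $Q\in\mathcal Q_j$ with $|z_c-z_Q|<\Gamma\ell(Q)$. Put $t=\ell(Q)+|z_c-z_Q|$. By Lemma 1, the event $|\theta\cdot(z_c-z_Q)|\le5d\,\ell(Q)$ has probability $O(\ell(Q)/t)$. By (12), this event is necessary for $Q_k=Q$. When $Q_k=Q$, (9) gives $|f(z_c)-b_k|\lesssim\min(1,t/r)$.

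The product of these two bounds is $O(\ell(Q)/(r+t))$. By (11), the expected contribution of $c$ is therefore at most
$$
O\Big(w(c)\sum_{j\ge i}\tau_j\log n\Big)=O\big(w(c)\tau_i\log n\big).
$$
Summing with (7) and (8) bounds this case by a constant times
$$
\sum_{i<j_*}\lambda_{i+1}\Psi_{i+1}\tau_i\log n\lesssim K^{-5\gamma/8}(\log K)(\log n)\,\lambda\Psi=o(\lambda\Psi).
$$

**Case 2: $Q_k$ is not removed, and $|z_c-z_{Q_k}|\ge\Gamma\ell(Q_k)$.**

Use (12) and part 2 of Proposition 2 with $y=z_c$. There are $O(\log K)$ levels and $O(\log n)$ possible sides. Thus this case occurs for a given $c$ with probability $O(\log K\log n/B)$.

The cells under consideration have total local mass $O(K\lambda\Psi)$, by (7) and (8). The expected contribution is $O(K^3\lambda\Psi/B)=o(\lambda\Psi)$.

**Case 3: $Q_k$ is removed.**

Here $b_k=0$, so only cells in
$$
\mathcal A=\{c:\ w(c)>0,\ z_c\in G,\ \operatorname{level}(c)\ge0\}
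$$
contribute. They are not covered by $\mathcal Q_{j_*}$, so Lemma 4 gives $w(c)\le K\lambda$.

Each cell of $\mathcal A$ lies in a cube of some $\mathcal Q_j$ of side below $r$. Such a cube contains at most $K^d$ cells. By (7) and part 1 of Lemma 4,
$$
|\mathcal A|\lesssim K^{d+1}\Psi,\qquad \#\{c\in\mathcal A:c\subseteq R\}\le K^{d+1}(\ell(R)/\delta)^\alpha \tag{15}
$$
for every dyadic cube $R$ of side at least $\delta$. For $\ell(R)<r$, the second bound is immediate. For $\ell(R)\ge r$, it uses $j_*+1\le K$.

Say that a removed cube $Q$ *catches* $c\in\mathcal A$ if $|\theta\cdot(z_c-z_Q)|\le5d\,\ell(Q)$. By (12), it suffices to count caught cells.

Fix a possible side $s$. Order $\mathcal A$ so that the cells in any dyadic cube are consecutive. This is possible because dyadic cubes are nested or disjoint. Color the cells cyclically with
$$
\chi_s=\lceil K^{d+1}(s/\delta)^\alpha\rceil
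$$
colors. By (15), a dyadic cube of side $u\ge s$ contains at most $1+(u/s)^\alpha$ cells of each color. Hence the centers of each color class form an $s$-sparse set.

Apply Proposition 2 to each class. Call $c$ *$s$-exceptional* if, in the application to its class, either $z_c\notin P^*$ or the event in part 2 occurs for $y=z_c$. This has probability at most $2/B$.

Suppose that two cells of one color are caught by the same cube of side $s$, and that neither is $s$-exceptional. Their projected centers differ by at most $10ds$, so their centers are less than $\Gamma s$ apart. By sparsity, one cube of side $s$ therefore catches $O(\Gamma\chi_s)$ cells that are not $s$-exceptional. This bound holds for every outcome.

Each cube is removed with probability at most $1/(B\Gamma)$. Summing over sides and cubes, the expected number of caught cells is at most a constant times
$$
\frac{|\mathcal A|\log n}B+\frac1{B\Gamma}\sum_j\sum_{Q\in\mathcal Q_j}\Gamma K^{d+1}\Big(\frac{\ell(Q)}\delta\Big)^\alpha\lesssim\frac{K^{d+2}\Psi}B .
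$$
Each caught cell contributes $O(K\lambda)$. Since $B\ge K^{d+4}$, this case contributes $O(\lambda\Psi/K)$ in expectation.

The three cases prove (14), and hence Theorem 1. ∎

## 5 Proofs of the Corollaries

### 5.1 Proof of Corollary 1

Sorting gives an optimal matching on the line, and each $a\in A$ has $|a|\le\sqrt d$. Hence
$$
\|\beta_A(X)-\beta_A(Y)\|_p\le\sqrt d\,|A|^{1/p}W_p(X,Y).
$$
Theorem 1 and Hölder's inequality give
$$
W_p\le W_1\le n^{1+\varepsilon/2}\max_{a\in A}\sigma_a\le n^{2-1/p+\varepsilon/2}\|\beta_A(X)-\beta_A(Y)\|_p . \tag{16}
$$
By (1), $\sqrt d\,|A|\le n^{\varepsilon/2}$ for large $n$. ∎

### 5.2 Proof of Corollary 2

In this proof, constants depend only on $\varepsilon$. Put $k=\lceil8/\varepsilon\rceil$ and $t=(4n^2)^{-1/k}$. A standard Gaussian matrix $U\in\mathbb R^{k\times d}$ satisfies $\mathbb P(|Uv|<t|v|)\le t^k$. Thus, for fixed $X,Y$, with probability at least $3/4$,
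$$
|U(x_i-y_j)|\ge t|x_i-y_j|\quad\text{for all }i,j. \tag{17}
$$

These events are defined by $n^2$ quadratic inequalities in the $2nd$ parameters $(X,Y)$. A class defined by $N'$ polynomial inequalities of bounded degree in $q$ parameters has VC dimension $O(q\log(2N'))$ [14]. Ours therefore has VC dimension $O(nd\log n)$.

Draw $N=\lceil Cnd\log n\rceil$ independent matrices $U_h$, with $C$ sufficiently large. By the VC uniform convergence theorem and the standard bound on the norm of a Gaussian matrix [15], both of the following hold with positive probability:

- for every $X,Y$, at least half of the $U_h$ satisfy (17);
- $\sum_h|U_hv|^2\lesssim N|v|^2$ for every $v$.

Fix such matrices. Let $A_0=\Theta(n,k,\varepsilon/2)$, and let $A$ list the vectors $U_h^\top a$ for $h\le N$ and $a\in A_0$.

For $p\le2$, Jensen's inequality gives $\sum_h|U_hv|^p\lesssim N|v|^p$. So the upper Lipschitz constant is $O((N|A_0|)^{1/p})$.

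Condition (17) implies $W_p(XU^\top,YU^\top)\ge tW_p(X,Y)$. By (16), the lower Lipschitz constant is at least $(N/2)^{1/p}\,t\,n^{-2+1/p-\varepsilon/2}$. Since $1/t\lesssim n^{\varepsilon/4}$ and $|A_0|=n^{o(1)}$, the claim follows. ∎

## 6 Conclusions

In fixed dimension, quasi-polylogarithmically many explicit projections give a sorted embedding with polynomial distortion. For the 1-Wasserstein distance, the exponent is within $1/d+\varepsilon$ of the best possible for any number of projections.

Three gaps remain. The exponent $3/2$ for the 2-Wasserstein distance is not shown to be optimal. The number of directions exceeds the lower bound of order $\log n$. For unrestricted $d$, we still use $n^{1+o(1)}d$ directions. The constants are also large, so the guarantees are asymptotic.

# Appendix

## A Proofs for the Random Direction

Write $\theta^{(i)}$ for the sum of the first $i$ terms of (2), with $\theta^{(0)}=0$. Then $\|\theta^{(j)}-\theta^{(i)}\|_\infty\le B^{-i}$ for $j\ge i$.

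### A.1 Proof of Lemma 1

Let $g$ be uniform on $\{0,\dots,N-1\}^d$. Some coordinate of $v$ has magnitude at least $|v|/\sqrt d$. Conditioning on the other coordinates of $g$ gives
$$
\mathbb P(|g\cdot v-t|\le b|v|)\le(2\sqrt d\,b+1)/N\qquad(t\in\mathbb R,\ b\ge0). \tag{18}
$$
Since $\xi_1=\dots=\xi_J=1$, the vector $B^J\theta^{(J)}$ has this distribution with $N=B^J$. Also $|(\theta-\theta^{(J)})\cdot v|\le\sqrt dB^{-J}|v|$. Thus the probability in the lemma is $O(u+B^{-J})=O(u)$. ∎

### A.2 Proof of Lemma 2

Translate and rescale so that $z=0$ and $\rho=1$. For $x\in S$ and $j\ge i-1$,
$$
|(\theta^{(j)}-\theta^{(i-1)})\cdot x|\le B^{-i}. \tag{19}
$$
Put $N_0(x)=S$. For $1\le i\le m$, put
$$
N_i(x)=\{x'\in S:\ |\theta^{(i-1)}\cdot(x'-x)|\le4B^{-i}\}.
$$
For $x,x'\in S$ we have
$$
|\theta^{(i-1)}\cdot(x'-x)|\le2B^{-(i-1)}\quad\Longrightarrow\quad x'\in N_{i-1}(x). \tag{20}
$$
This is trivial for $i=1$ and follows from (19) for $i\ge2$. In particular, $N_i(x)\subseteq N_{i-1}(x)$.

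Say that $x$ is *heavy at step $i$* if $|N_i(x)|\ge B^{\kappa-1}|N_{i-1}(x)|$, and let $h_i(x)$ be the indicator of this event. It is determined by the variables with index below $i$.

Since $|N_m(x)|\ge1$, the number of steps that are not heavy is at most $(1-2\kappa)m/(1-\kappa)\le(1-\kappa)m$. Thus, for every outcome,
$$
\sum_{i\le m}h_i(x)\ge\kappa m. \tag{21}
$$
Define $Z(x)=\sum_{i\le m}h_i(x)\xi_i$ and $S^*=\{x\in S:Z(x)\ge T\}$.

**Part 1.** If $m\le J$, then $\xi_i=1$ for all $i\le m$, and (21) gives $Z(x)\ge\kappa m_0\ge T$.

Otherwise, $q_i\ge J/m$ for all $i\le m$. By successive conditioning, the variable
$$
2^{-Z(x)}\prod_{i\le m}\big(1-h_i(x)q_i/2\big)^{-1}
$$
has mean one. By (21), $\mathbb E\,2^{-Z(x)}\le e^{-\kappa J/2}\le1/H$. Markov's inequality gives $\mathbb P(Z(x)<T)\le2^T/H$.

**Part 2.** Condition on the variables with index below $i$. Let $I$ be an interval of length $B^{-(i-1)}$. Consider the points that are heavy at step $i$ and satisfy $\theta^{(i-1)}\cdot x\in I$. Among them, choose a maximal set $x_1,\dots,x_t$ whose projections are pairwise more than $8B^{-i}$ apart.

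The sets $N_i(x_1),\dots,N_i(x_t)$ are disjoint. By (20), they all lie in $N_{i-1}(x_h)$ for every $h$. Choosing $h$ to minimize $|N_i(x_h)|$ and using heaviness gives $t\le B^{1-\kappa}$. So the heavy projections in $I$ are covered by at most $B^{1-\kappa}$ intervals of length $16B^{-i}$.

Let $F_i$ be the event that $\xi_i=1$ and that some $x$ heavy at step $i$ satisfies
$$
|\theta^{(i)}\cdot y-\theta^{(i-1)}\cdot x|\le(2+3\sqrt d)B^{-i}. \tag{22}
$$
Step $i$ moves the projection of $y$ by at most $3\sqrt dB^{-(i-1)}$, so only $O(1)$ intervals $I$ matter. Hence $F_i$ forces $g_i\cdot y$ into $O(B^{1-\kappa})$ intervals of length $O(1)$, all determined by the past. By (18) and $|y|\ge1/2$, the conditional probability of $F_i$ is at most $CB^{-\kappa}$, where $C=O(1)$.

The probability that at least $T$ of the events $F_i$ occur is therefore at most
$$
(CLB^{-\kappa})^T\le B^{-\kappa T/2}\le B^{-d-2}.
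$$

Finally, suppose that $x\in S^*$ and $|\theta\cdot(x-y)|\le B^{-m}$. By (19) and $|y|\le3$, inequality (22) holds for every $i\le m$. Thus $F_i$ occurs whenever $h_i(x)\xi_i=1$, which happens at least $T$ times. ∎

### A.3 Proof of Proposition 2

We use the distance scales $\rho=2^k\Gamma s$ with $k\ge0$. A point may have neighbors at too many scales for a union bound, so we first identify the scales that matter.

Let $\nu(z,u)$ be the number of points of $P$ within distance $u$ of $z$. Call $z\in\mathbb R^d$ *quiet at $\rho$* if
$$
\rho\ge Hs\qquad\text{and}\qquad\nu(z,\rho/H)>\tfrac12\nu(z,8\rho),
$$
and call it *busy at $\rho$* otherwise. We record three facts.

**(a)** *Each $z$ is busy at only $O(\log H\log n)$ scales with $\nu(z,8\rho)\ge1$.*

There are $O(\log H)$ scales below $Hs$. Split the others by the residue of $\log_2\rho$ modulo $\log_2(8H)$. Within one class, $\nu(z,8\rho)$ at least doubles from one busy scale to the next. It never exceeds $n^2$.

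**(b)** *If $z,z'$ are quiet at $\rho$ and $|z-z'|\le4\rho$, then $|z-z'|\le2\rho/H$.*

Otherwise the two balls of radius $\rho/H$ are disjoint, and both lie in each of the two balls of radius $8\rho$. Each small ball would then contain strictly more points than the other.

**(c)** *Fix $z$ and $\rho$. The probability that some quiet $z'$ satisfies $\rho\le|z-z'|<2\rho$ and $|\theta\cdot(z-z')|\le10ds$ is $O(1/H)$.*

If the annulus contains a quiet point, fix one, $z_0$. Then $s\le\rho/H$, and by (b) all the other quiet points of the annulus are within $2\rho/H$ of $z_0$. The event thus implies $|\theta\cdot(z-z_0)|\lesssim\rho/H$, and Lemma 1 applies.

**Definition of $P^*$.** At scale $\rho$, tile $\mathbb R^d$ by cubes of side $\rho/(dB)$, and put
$$
m=\min\big(L,\ \lfloor\log_B(\rho/s)\rfloor-1\big).
$$
Then $m\ge m_0$ and $\rho B^{-m}\ge Bs\ge10ds$.

Let $S$ be the part of $P$ in one tile. If $m<L$, then sparsity and $\kappa m\ge3$ give
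$$
|S|\le2^{d+1}(\rho/s)^\alpha\le B^{\alpha m+3}\le B^{(1-2\kappa)m}.
$$
If $m=L$, the last bound follows from $|S|\le n^2$. So Lemma 2 applies to $S$, with $z$ the center of the tile.

Remove $x\in P$ if, at some scale $\rho$ where $x$ is busy, one of the following holds:

- $x\notin S^*$ for its tile;
- the event in (c) occurs with $z=x$.

Let $P^*$ consist of the remaining points.

**Part 1.** By (a), (c) and Lemma 2, the removal probability is $O(\log H\log n/H)$. This is at most $1/(B\Gamma)$ for large $n$.

**Part 2.** Suppose that $x\in P^*$ witnesses the event, and choose the scale with $\rho\le|x-y|<2\rho$. If $y$ were quiet at $\rho$, then $x$ would be busy by (b), and the second rule would have removed it. So $y$ is busy at $\rho$. By (a), only $O(\log H\log n)$ scales need to be considered, and they do not depend on $\theta$.

Fix one of these scales. By (c) with $z=y$, a quiet witness exists with probability $O(1/H)$. A busy witness belongs to $S^*$ for one of $O(B^d)$ tiles whose centers are at distance between $\rho/2$ and $3\rho$ from $y$. By Lemma 2, such a witness exists with probability $O(B^{-2})$.

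Summing over the scales gives $O(\log H\log n/B^2)\le1/B$. ∎

## B Proofs for Local Masses and Covers

**Proof of Lemma 3.** The value $w(c)$ is at most the number of rows of $X$ and $Y$ in $3c$. Each row lies in $O(1)$ such cubes. This proves the first two claims.

The functions $\chi_c(x)=\prod_{i=1}^d(1-|x_i-(z_c)_i|/r)_+$ sum to one, vanish outside the interior of $3c$, and are $O(1/r)$-Lipschitz. Applying the definition of $w(c)$ to suitable multiples of $\pm\chi_ch$ and summing over $c$ gives (3). ∎

**Proof of Lemma 4.** Covering each cell of positive local mass by itself costs $O(n)$. The empty family costs $O(n/\lambda)$. These give the two bounds on $\Psi$.

We may therefore restrict to cubes that contain a cell of positive local mass and satisfy $(\ell(Q)/r)^\alpha\lesssim n$. There are finitely many such cubes, so the minimum is attained. A minimizer has $O(n)$ cubes, all of side at most $n^2r$.

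If part 1 failed for $R$, replacing the cubes inside $R$ by $R$ would lower the cost. If an uncovered cell had $w(c)>\lambda$, adding it would lower the cost. The bound on the total uncovered mass is immediate from (4). The sparsity in part 3 follows from part 1. ∎

## C Proof of Proposition 1

Let $m$ be the largest even integer with $m^d\le2n$. Let $X$ and $Y$ be the points of $\{0,\dots,m-1\}^d$ with even and odd coordinate sum, respectively. Pad both to size $n$ with copies of the origin. The parity function is 1-Lipschitz on the grid, so $W_1(X,Y)\ge m^d/2\gtrsim n$.

The signed measure $\mu$ has Fourier transform $\hat\mu(v)=\prod_jh(v_j)$, where
$$
h(t)=\sum_{k<m}(-1)^ke^{-\mathrm ikt},\qquad |h(t)|\le\min\big(m,\ 1/|\cos(t/2)|\big).
$$
Let $g$ be a standard Gaussian vector and let $\omega\ne0$. The density of $\omega g_1$, restricted to $|t|>\pi/2$ and folded modulo $2\pi$, is bounded by an absolute constant. Hence $\mathbb E|h(\omega g_1)|\lesssim\log m$. Since also $\hat\mu(0)=0$,
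$$
\mathbb E|\hat\mu(\omega g)|\lesssim\min\big(nm|\omega|,\ (\log m)^d\big).
$$

Put $F(t)=\mu\{x:g\cdot x\le t\}$, so that $\sigma_g(X,Y)=\int|F|$. This function has total variation at most $2n$ and is supported in an interval of length $O(m|g|)$.

Let $\tilde F$ be its convolution with a centered Gaussian density of standard deviation $1/n$. Then $\|F-\tilde F\|_1\lesssim1$, and Fourier inversion gives
$$
\mathbb E\|\tilde F\|_\infty\lesssim\int\mathbb E|\hat\mu(\omega g)|\,e^{-\omega^2/(2n^2)}\frac{d\omega}{|\omega|}\lesssim(\log n)^{d+1}.
$$
Since $\mathbb E|g|^{-1}<\infty$ for $d\ge2$, we obtain
$$
\mathbb E\,\sigma_{g/|g|}(X,Y)\lesssim\mathbb E\big(|g|^{-1}+m\|\tilde F\|_\infty\big)\lesssim m(\log n)^{d+1}.
$$

Averaging over a common rotation of the two clouds shows that the lower Lipschitz constant of $\beta_A$ is
$$
O\Big(\frac{m(\log n)^{d+1}}n\sum_{a\in A}|a|\Big).
$$
Comparing $n$ copies of the origin with $n$ copies of a suitable coordinate vector shows that the upper Lipschitz constant is at least $\frac1d\sum_{a\in A}|a|$. Since $m\lesssim n^{1/d}$, the proposition follows. ∎

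## References

[1] R. Balan, N. Haghani and M. Singh. Permutation-invariant representations with applications to graph deep learning. *Applied and Computational Harmonic Analysis*, 2025.

[2] J. Rabin, G. Peyré, J. Delon and M. Bernot. Wasserstein barycenter and its application to texture mixing. *SSVM*, 2011.

[3] N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy and R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186.

[4] J. Matoušek, A. Přívětivý and P. Škovroň. How many points can be reconstructed from $k$ projections? *SIAM Journal on Discrete Mathematics*, 2008.

[5] M. Carrière, M. Cuturi and S. Oudot. Sliced Wasserstein kernel for persistence diagrams. *ICML*, 2017.

[6] C. G. Lester and R. H. Sørensen. How many sorted projections determine any $n$ points in $k$ dimensions? arXiv:2611.06470.

[7] G. Carlier, A. Figalli, Q. Mérigot and Y. Wang. Sharp comparisons between sliced Wasserstein and standard 1-Wasserstein distances. Preprint, 2025.

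[8] J. Niles-Weed and J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.

[9] W. W. L. Chen and G. Travaglini. An $L^1$ estimate for half-space discrepancy. *Acta Arithmetica*, 2011.

[10] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[11] J. B. Fiedler and D. M. Stull. Universal sets for projections. Preprint, 2024.

[12] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 1983.

[13] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.

[14] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
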